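# Polynomial-time conditional sampling from unconditional diffusion models for mixtures of log-concave distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

SMCDiff (Trippe et al., 2023) turns an unconditional diffusion model into a sampler of a *scaffold* given a *motif*. It is known to be exact when the model is exact and the number of particles tends to infinity. Later finite-particle bounds do not make it efficient: we show that it can need exponentially many particles on a mixture of two Gaussians. We prove that adding Langevin moves gives a polynomial guarantee. If the data are a mixture of $M$ log-concave distributions, smoothed at scale $\sigma$, then total variation error $\varepsilon$, averaged over motifs, is reached with $M\cdot\mathrm{poly}(D/\varepsilon)$ network evaluations. Here $D$ is the second moment plus the dimension divided by $\sigma^2$. The score need only be accurate in $L^2$, to an inverse-polynomial tolerance independent of $M$. Nothing is assumed about the weights, separation or smoothness of the components. The result extends to all linear inverse problems with Gaussian noise, and no algorithm can improve the linear dependence on $M$.

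## 1 Introduction

Many design and reconstruction tasks ask for some coordinates of a random vector given the rest. In protein design the known coordinates form a motif and the unknown ones a scaffold. One would like to solve all such tasks with a single diffusion model trained without conditioning.

Trippe et al. (2023) proposed SMCDiff for this purpose. It noises the motif and runs a particle filter backward along the resulting path. Their Proposition 4.1 says that, if the learned reverse kernels equal the true ones, a returned particle converges in distribution to the desired conditional as the number of particles grows.

Two obstacles separate this statement from an efficiency guarantee. First, for the Gaussian kernels used in practice, its hypothesis forces motif and scaffold to be independent (Section 3.1). Second, it does not bound the number of particles. Some assumption on the data is needed for such a bound, because the general problem is cryptographically hard (Gupta et al., 2024). Polynomial guarantees are known under log-concavity (Xun et al., 2025), but the purpose of sampling scaffolds is to find several different ones, so the conditionals of interest are multimodal.

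We address both obstacles. We study SMCDiff with Langevin steps inserted at each noise level, which we call SMCMove. Our contributions are:

1. An explicit finite-particle error bound for learned, discretized models (Theorem 3.2).
2. Polynomial complexity for arbitrary mixtures of log-concave distributions, both for inpainting and for general linear measurements (Corollaries 3.3 and 3.4).
3. Lower bounds showing that the moves cannot be dropped and that the dependence on the number of components is optimal (Propositions 3.1 and 3.5).

### 1.1 Related work

**Particle methods for diffusion models.** Wu et al. (2023), Cardoso et al. (2024) and Dou & Song (2024) give other asymptotically exact samplers, and Corenflos et al. (2024) combine forward noising with particle Gibbs. Strasman et al. (2026) prove a non-asymptotic bound that covers SMCDiff and includes score error. It assumes a dissipative learned score and is expressed through stability coefficients of the guided dynamics. Golowich et al. (2026) bound the sampling error of general sequential Monte Carlo (SMC) in terms of coverage and $\chi^2$ quantities, which they assume to be controlled. Our main step proves such control from the number of modes alone.

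**Complexity of posterior sampling.** The closest result is that of Xun et al. (2025). They combine a diffusion model with annealed Langevin dynamics and obtain polynomial time for globally or locally log-concave priors under an $L^4$ score bound. We allow arbitrary mixtures, need no initial estimate of the relevant mode, and use only an $L^2$ bound. Our query lower bound adapts the construction of Gupta et al. (2024).

**SMC on multimodal targets.** Moving particles between resampling steps is due to Gilks & Berzuini (2001), and Langevin correctors for diffusion models to Song et al. (2021). Our contribution is the analysis of their combination. Schweizer (2012), Paulin et al. (2019), Mathews & Schmidler (2024) and Lee & Santana-Gijzen (2024) analyze SMC under mixing within modes. Their bounds depend on how small the mode weights become, or how much they change, along the annealing path. We borrow the use of componentwise Poincaré inequalities from this literature and from Ge et al. (2018). What is new is that averaging over SMCDiff's random motif path removes all dependence on the weights.

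## 2 Preliminaries

### 2.1 The conditional sampling problem

Write $z=(x,y)\in\mathbb R^d$, with scaffold $x$ and motif $y$. The data law $q_0$ is that of
$$z_0=U+\sigma\xi,\qquad \xi\sim\mathcal N(0,I),\quad 0<\sigma\le1,$$
where $U$ is independent of $\xi$ and need not have a density. This is the usual early-stopping convention. The size of the problem is measured by
$$D=d/\sigma^2+\mathbb E|U|^2<\infty .$$

An algorithm receives $y_0$, drawn from its marginal under $q_0$, and returns particles $x_0^1,\dots,x_0^K$. Its error is
$$\mathrm{err}=\sup_{0\le g\le1}\ \mathbb E\Big|\frac1K\sum_{k}g(x_0^k,y_0)-\int g(x,y_0)\,q_0(x\mid y_0)\,dx\Big|.$$
If $\hat x$ is a uniformly chosen particle, taking $g$ to be an indicator shows that
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\hat x\mid y_0),\,q_0(\cdot\mid y_0)\big)\le\mathrm{err}.$$

### 2.2 Diffusion probabilistic models

Fix a step size $h\in(0,1]$ and put $\alpha=e^{-h}$ and $\beta=1-\alpha$. The forward process $q$ is $z_t=\sqrt\alpha\,z_{t-1}+\sqrt\beta\,\xi_t$ for $t=1,\dots,T$, with independent standard Gaussians $\xi_t$. Its marginal $q_t$ is the law of $a_tU+\sqrt{v_t}\,\xi$, where $a_t=\alpha^{t/2}$ and $v_t=1-a_t^2(1-\sigma^2)\in[\sigma^2,1]$.

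Given score estimates $s_t$, the model is
$$p(z_T)=\mathcal N(0,I),\qquad p(z_{t-1}\mid z_t)=\mathcal N\Big(\frac{z_t+\beta s_t(z_t)}{\sqrt\alpha},\ \beta I\Big).$$
We assume only that each $s_t$ is measurable. We write $s_t^x$ for its scaffold coordinates and set
$$\varepsilon_t^2=\mathbb E_{q_t}|s_t-\nabla\log q_t|^2,\qquad \varepsilon_{\rm sc}^2=\frac1T\sum_{t=1}^T\varepsilon_t^2 .$$

## 3 SMCMove: Conditional sampling by particle filtering with Langevin moves

Since $\nabla_x\log q_t(x\mid y)=\nabla_x\log q_t(x,y)$, the unconditional network already supplies the drift of a conditional Langevin diffusion. Algorithm 1 uses this drift in step 3(d). With $N=0$ it is SMCDiff.

> **Algorithm 1 (SMCMove).** Input: motif $y_0$, number of particles $K$, number of moves $N$, move size $\eta$.
>
> 1. Draw $y_{1:T}\sim q(\cdot\mid y_0)$.
> 2. Draw $x_T^1,\dots,x_T^K$ independently from $\mathcal N(0,I)$.
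> 3. For $t=T,\dots,1$:
>    - (a) Give particle $k$ a weight proportional to $p(y_{t-1}\mid x_t^k,y_t)$.
>    - (b) Apply residual or multinomial resampling.
>    - (c) For each resampled particle $x$, independently draw $x_{t-1}^k\sim p(x_{t-1}\mid x,y_t)$.
>    - (d) If $t>1$, apply to each new particle $N$ updates $x\leftarrow x+\eta\,s_{t-1}^x(x,y_{t-1})+\sqrt{2\eta}\,\xi$, each with fresh noise.
> 4. Return $x_0^1,\dots,x_0^K$.

The algorithm makes at most $KT(N+1)$ network evaluations. We write $\tau=N\eta$.

### 3.1 The cost of reweighting and the error of SMCDiff

Suppose that $p(z_0\mid z_1)=q(z_0\mid z_1)$, as the original guarantee requires. Bayes' rule gives $q_0(z_0)\propto p(z_0\mid z_1)/q(z_1\mid z_0)$. The logarithm of this ratio is $-|z_0|^2/2$ plus an affine function of $z_0$. So $q_0$ is Gaussian with identity covariance, and there is no dependence to condition on. A useful guarantee must therefore allow model error.

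Even when that error is negligible, reweighting alone is expensive.

**Proposition 3.1.** *Let $x,y\in\mathbb R^n$ and $q_0=\frac12q^{\rm ind}+\frac12q^{\rm cor}$. Here $q^{\rm ind}=\mathcal N(0,I)$, and under $q^{\rm cor}$ the $n$ coordinate pairs are independent bivariate standard Gaussians with correlation $1/2$. Run SMCDiff with exact scores. Suppose that, as $n\to\infty$,*
$$n(h+e^{-hT})\to0,\qquad K/T\to\infty,\qquad K\le e^{n/150}.$$
*Then $\liminf\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\hat x\mid y_0),q_0(\cdot\mid y_0)\big)\ge1/2$.*

### 3.2 With moves, particles are needed only for the modes

A law $\mu$ has Poincaré constant at most $\Lambda$ if $\mathrm{Var}_\mu f\le\Lambda\,\mu(|\nabla f|^2)$ for all bounded smooth $f$.

**Condition $(M,\Lambda,\rho)$.** For each $1\le t<T$ there is a label $c_t\in\{1,\dots,M\}$, jointly distributed with $z_t\sim q_t$, such that
$$\sum_{t=1}^{T-1}\Pr\big[\mathrm{Law}(x_t\mid y_t,c_t)\text{ has Poincaré constant greater than }\Lambda\big]\le\rho .$$

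The labels appear only in the analysis. Their conditional probabilities may be arbitrarily small, and the components may overlap in any way.

**Theorem 3.2.** *Let*
$$\Delta^2=(h+e^{-hT})D+T(h+\tau)\varepsilon_{\rm sc}^2+2T\tau\eta D^2 .$$
*If Condition $(M,\Lambda,\rho)$ holds and $\tau\ge\Lambda$, then Algorithm 1 satisfies*
$$\mathrm{err}\le 7\Big(\frac{MT}{K}\Big)^{1/3}+12\Delta+4\rho+8T\exp\Big(-\frac1{9\sqrt{hD}}\Big).$$
*Without the condition, and for every $N\ge0$, the same bound holds with $\rho=0$ and with $2^T$ in place of $MT$.*

The last sentence gives a version of the original consistency result for learned models and arbitrary $U$. The main statement replaces the exponential $2^T$ by $MT$. In both, the model error $\Delta$ enters additively and is not amplified by $K$ or $M$.

**Corollary 3.3.** *Let $U$ be any mixture of $M$ log-concave laws, possibly degenerate, and let $\varepsilon\in(0,1/2)$. There are parameter choices with*
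$$T=\tilde O(D/\varepsilon^2),\qquad K=\tilde O(MD/\varepsilon^5),\qquad \Lambda=\tilde O(D^2/\varepsilon^3)$$
*such that $\mathrm{err}\le\varepsilon$ whenever $\varepsilon_{\rm sc}^2\le c_0\varepsilon^2/(T\Lambda)$. The number of network evaluations is $\tilde O(M\Lambda^2D^5/\varepsilon^{11})$. If the components are Gaussians with covariances at most $\kappa I$, one may take $\Lambda=\kappa+1$ instead. Here $c_0>0$ is universal, and $\tilde O$ hides only constants and powers of $\log(D/\varepsilon)$.*

To our knowledge, this is the first polynomial-time guarantee for conditioning an unconditional diffusion model on this class. The class includes all Gaussian mixtures, mixtures of uniform laws on convex sets, and mixtures of log-concave laws on different subspaces.

The smoothing can be removed when $U$ has a density with finite Fisher information $F$. Translating $U$ by a vector $w$ changes its law by at most $\frac12\mathbb E|\langle w,\nabla\log p_U(U)\rangle|$ in total variation. Hence $\mathrm{TV}(\mathrm{Law}(U),q_0)\le\sigma\sqrt F/2$. With $\sigma\le\varepsilon/\sqrt F$, the algorithm run on a noiseless motif samples the conditional of $U$ itself to average total variation error $2\varepsilon$.

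The proof of Theorem 3.2, given in Appendix A, tracks how strongly a particle's position affects the likelihood of the part of the motif path not yet used. One diffusion step at most doubles the second moment of the truncated likelihood ratio. The moves then contract its variation within components. Each component contributes at most one to what remains, on average over motif paths, *whatever its weight*. So the second moment never exceeds $4M$.

### 3.3 Linear inverse problems are motif problems

An isometric embedding turns any linear measurement into a motif.

**Corollary 3.4.** *Let $U\in\mathbb R^d$ be a mixture of $M$ log-concave laws. Observe $Y=AU+\sigma_Y\xi$, where $A\in\mathbb R^{m\times d}$ is arbitrary and $\sigma_Y>0$. Fix $\sigma\le\min(1,\sigma_Y/\|A\|)$ and put $D=(d+m)/\sigma^2+\mathbb E|U|^2$. Given unconditional scores for $U$ with the accuracy in Corollary 3.3, and at the cost stated there, one can output $\hat U$ that can be coupled with an exact posterior sample $U'\sim\mathrm{Law}(U\mid Y)$ so that*
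$$\Pr\Big[|\hat U-U'|>\sigma\big(\sqrt d+\sqrt{2\log(1/\varepsilon)}\big)\Big]\le2\varepsilon .$$
*The probability includes the randomness of $Y$.*

### 3.4 The dependence on the number of modes is optimal

**Proposition 3.5.** *For every sufficiently large power of two $M$, there is a family of mixtures of $M$ point masses, with a common $\sigma$ and a common $D=\mathrm{polylog}(M)$, and with score estimates satisfying $\varepsilon_t^2\le D^{-9/8}$ at every noise level, for which the following holds. Any algorithm that accesses the data law only through the motif and score queries, and that has average total variation error at most $1/4$ on every member, makes at least $M/4$ queries in the worst case.*

These estimates meet the accuracy requirement of Corollary 3.3 with $\Lambda=1$. SMCMove therefore solves these instances with $M\,\mathrm{polylog}(M)$ queries, which is optimal up to logarithmic factors.

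## 4 Discussion

Langevin moves replace the large-compute limit in the SMCDiff guarantee by a polynomial budget for a broad multimodal class. The random motif path is used twice in the proof. It keeps an idealized particle distributed according to the training marginals, so $L^2$ score accuracy suffices. It also removes the need for lower bounds on mode weights.

**Limitations of the guarantee.** Our bounds average over motifs, whereas the original statement, under its exactness hypothesis, concerns each motif. An $L^2$ score bound does not control motifs far outside the training distribution. For a motif law with density at most $B$ relative to the training marginal, our bounds hold after multiplication by $B$.

**Practical limitations.** The exponents of $D$ and $1/\varepsilon$ are large, and we do not claim that they are sharp. We report no experiments and do not know how large $M$ must be to describe protein backbones.

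# Appendix

## A SMCMove: details and proofs

**Notation.** Write $\mathbf y=y_{0:T}$, $\pi_t=q_t(\cdot\mid y_t)$ and $\mu(f)=\int f\,d\mu$. We compare two Markov chains on $z_{0:T}$, both running from time $T$ to time $0$.

- The *implemented chain* $\mathsf P$ starts from $\mathcal N(0,I)$. It draws $(\tilde x_{t-1},y_{t-1})\sim p(\cdot\mid z_t)$ and obtains $x_{t-1}$ from $\tilde x_{t-1}$ by step 3(d).
- The *ideal chain* $\mathsf Q$ starts from $q_T$. It draws $(\tilde x_{t-1},y_{t-1})$ from the true reverse kernel $q(\cdot\mid z_t)$. It obtains $x_{t-1}$ by running $dX=\nabla\log\pi_{t-1}(X)\,du+\sqrt2\,dB$ from $\tilde x_{t-1}$ for time $\tau$.

In both chains $x_0=\tilde x_0$. Let $\delta=\mathrm{TV}(\mathsf P,\mathsf Q)$.

We use standard facts about the Langevin diffusion of a smooth positive probability density $\pi$ (Bakry et al., 2014). It does not explode, and its semigroup $R_u$ is self-adjoint on $L^2(\pi)$, with Dirichlet form $\pi(|\nabla f|^2)$ on $H^1(\pi)$. Apply the spectral theorem with $\lambda e^{-2\lambda\tau}\le1/(2e\tau)$ and $1-e^{-\lambda u}\le\lambda u$. For the stationary process $X$ this gives
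$$\pi(|\nabla R_\tau f|^2)\le\frac{\pi(f^2)}{2e\tau},\qquad \mathbb E|f(X_u)-f(X_0)|^2\le2u\,\pi(|\nabla f|^2).\tag{1}$$

Motif and scaffold are noised independently, so $q(x_{t-1},y_{t-1}\mid y_t)=q(y_{t-1}\mid y_t)\,\pi_{t-1}(x_{t-1})$. The ideal move preserves $\pi_{t-1}$. Induction downward from $T$ therefore shows that
$$\mathsf Q(\mathbf y)=q(\mathbf y),\qquad \mathsf Q(x_t\in\cdot\mid y_{t:T})=\mathsf Q(\tilde x_t\in\cdot\mid y_{t:T})=\pi_t .\tag{2}$$
In particular, $(x_t,y_t)$ and $(\tilde x_t,y_t)$ have law $q_t$ under $\mathsf Q$.

### A.1 Proof of Theorem 3.2

We state four lemmas, deduce the theorem, and prove the lemmas in Section A.2. We may assume $\Delta<\infty$.

**Lemma A.1 (model error).** $\mathrm{KL}(\mathsf Q\|\mathsf P)\le2\Delta^2$. *Hence $\mathsf Q\ll\mathsf P$ and $\delta\le\Delta$.*

**Lemma A.2 (one-step weights).** *Let $G_t(x_t)=q(y_{t-1}\mid x_t,y_t)/q(y_{t-1}\mid y_t)$. Then*
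$$\mathsf Q(G_t>2)\le2\exp\big(-1/(9\sqrt{hD})\big).$$

Next we attach labels to the ideal chain. For $1\le t<T$, draw $c_t$ from its conditional law given $z_t=(\tilde x_t,y_t)$, using fresh randomness. Call a label $c$ *good* for $y_t$ if $\pi_{t,c}=\mathrm{Law}(x_t\mid y_t,c_t=c)$, as in the condition, has Poincaré constant at most $\Lambda$. *Kill* the chain whenever $G_t>2$ or a label is not good.

Let $b_t(x)$ be the probability of a good label given $(x,y_t)$, and let $R^t_\tau$ be the Langevin kernel of $\pi_t$. Define $\ell_0=\tilde\ell_0=1$ and
$$\ell_t(x)=G_t(x)\mathbf 1\{G_t(x)\le2\}\int q(x_{t-1}\mid x_t=x,y_t,y_{t-1})\,\tilde\ell_{t-1}(x_{t-1})\,dx_{t-1},\qquad \tilde\ell_t=b_t\cdot R^t_\tau\ell_t .\tag{3}$$
These functions also depend on $y_{0:t}$. By the Markov property, $\ell_t(x_t)\,q(y_{0:t-1}\mid y_t)$ is the sub-probability density, given $z_t$, of generating $y_{0:t-1}$ with no further killing.

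**Lemma A.3 (counting modes).** *Let $\chi_t=\mathbb E_{\mathbf y\sim q}\,\pi_t(\ell_t^2)$. If $\tau\ge\Lambda$, then $\chi_t\le4M$ for all $t$. If labels are not used, so that $b_t=1$, then $\chi_t\le2^t$ for every $\tau\ge0$.*

For the particle system, define
$$W_T=\frac{p(y_T)}{q(y_T)},\qquad W_{t-1}=W_t\cdot\frac1K\sum_k\frac{p(y_{t-1}\mid x_t^k,y_t)}{q(y_{t-1}\mid y_t)},\qquad \gamma_t(\varphi)=\frac{W_t}K\sum_k\varphi(x^k_{t:T},\mathbf y),$$
where $x^k_{t:T}$ is the ancestral path of particle $k$ at time $t$. Also let
$$\mathsf P_t(x_{t:T},\mathbf y)=\mathsf P(z_{t:T})\,q(y_{0:t-1}\mid y_t),$$
so that $\mathsf P_0=\mathsf P$. These densities are strictly positive.

**Lemma A.4 (particle error).** *For $\varphi\ge0$ we have $\mathbb E\gamma_t(\varphi)=\mathsf P_t(\varphi)$. For $B>0$, the event $\Omega=\{\max_tW_t\le B\}$ has probability at least $1-1/B$. Further, let $\nu$ be a sub-probability density on paths and set*
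$$f_t=\frac{\int\nu\,dx_{0:t-1}}{\mathsf P_t},\qquad V=\sum_{t=0}^T\mathsf P_t(f_t^2),\qquad \nu[g]=\frac{\int g\,\nu\,dx_{0:T}}{q(\mathbf y)} .$$
*Then for $0\le g\le1$,*
$$\mathbb E\big[\,|\gamma_0(gf_0)-\nu[g]|\,\mathbf 1_\Omega\big]\le\sqrt{BV/K}.$$

**Proof of the theorem.** Let
$$\mathcal H=\{\mathsf Q(z_{t:T})\le2\,\mathsf P(z_{t:T})\text{ for all }t\}.$$
Splitting $\mathcal H^c$ according to the largest $t$ at which the inequality fails gives $\mathsf P(\mathcal H^c)\le\mathsf Q(\mathcal H^c)/2$. Since $\mathsf Q(\mathcal H^c)-\mathsf P(\mathcal H^c)\le\delta$, it follows that
$$\mathsf Q(\mathcal H^c)\le2\delta.\tag{4}$$

Let $\nu$ be the sub-probability density of ideal paths that lie in $\mathcal H$ and are never killed. By (2), (4) and Lemma A.2, its missing mass $r$ satisfies
$$r\le2\delta+\rho+2T\exp\big(-1/(9\sqrt{hD})\big).$$
The interpretation of $\ell_t$ gives
$$f_t\le\frac{\mathsf Q(z_{t:T})}{\mathsf P(z_{t:T})}\,\mathbf 1\{\mathsf Q(z_{t:T})\le2\,\mathsf P(z_{t:T})\}\,\ell_t(x_t).$$
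Hence, by (2),
$$\mathsf P_t(f_t^2)\le2\int\ell_t^2\ \mathsf Q(z_{t:T})\,q(y_{0:t-1}\mid y_t)=2\chi_t .$$
Lemma A.3 yields $V\le2(1+4MT)\le10MT$.

Fix a test function $g(x_0,y_0)\in[0,1]$. By (2), $\pi_0(g)=\mathsf Q[g]$, so $\mathbb E|\nu[g]-\pi_0(g)|\le r$. Also,
$$\mathbb E|\gamma_0(g)-\gamma_0(gf_0)|\le\mathsf P(|1-f_0|)=\int|\mathsf P-\nu|\le2\delta+r .$$
Together with Lemma A.4, these bounds give
$$\mathbb E\big[\,|\gamma_0(g)-\pi_0(g)|\,\mathbf 1_\Omega\big]\le2\delta+2r+\sqrt{BV/K}.\tag{5}$$

The particle average of $g$ equals $\gamma_0(g)/\gamma_0(1)$ and lies in $[0,1]$. It therefore differs from $\gamma_0(g)$ by at most $|\gamma_0(1)-1|$. Applying (5) to $g$ and to the constant $1$, we get
$$\mathrm{err}\le1/B+4\delta+4r+2\sqrt{10BMT/K}.$$
Take $B=(K/(10MT))^{1/3}$, and use $3\cdot10^{1/3}<7$ and $\delta\le\Delta$. This proves the first claim.

For the second claim, omit the labels. The term $\rho$ then disappears, and $V\le2\sum_{t=0}^T2^t\le10\cdot2^T$. ∎

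### A.2 Proofs of the lemmas

**Proof of Lemma A.3.** By Bayes' rule, $G_t\pi_t=q(x_t\mid y_t,y_{t-1})$. The kernel in (3) maps this law to $q(x_{t-1}\mid y_t,y_{t-1})=\pi_{t-1}$. Jensen's inequality and the truncation at $2$ give
$$\pi_t(\ell_t)\le\pi_{t-1}(\tilde\ell_{t-1}),\qquad \pi_t(\ell_t^2)\le2\,\pi_{t-1}(\tilde\ell_{t-1}^2).\tag{6}$$
The kernel $R^t_\tau$ preserves $\pi_t$, and $b_t\le1$. By induction, $\pi_t(\ell_t)\le1$ and $\pi_t(\ell_t^2)\le2^t$. This proves the last claim. We also have $\ell_t\le2^t$ pointwise.

Now fix $1\le t<T$ and write $\pi_t=\sum_cw_c\pi_{t,c}$, omitting labels of weight zero. Let $\phi=R^t_\tau\ell_t$, which is bounded and smooth. Since $b_t^2\le b_t$ and $b_t\pi_t=\sum_{c\text{ good}}w_c\pi_{t,c}$, the Poincaré inequalities give
$$\pi_t(\tilde\ell_t^2)\le\sum_{c\text{ good}}w_c\,\pi_{t,c}(\phi^2)\le\sum_cw_c\,\pi_{t,c}(\phi)^2+\Lambda\,\pi_t(|\nabla\phi|^2).$$
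For each $c$ we have $w_c\pi_{t,c}(\phi)\le\pi_t(\phi)\le1$. Using this, (1) and $\tau\ge\Lambda$, we obtain
$$\pi_t(\tilde\ell_t^2)\le\sum_c\pi_{t,c}(R^t_\tau\ell_t)+\frac{\pi_t(\ell_t^2)}{2e}.\tag{7}$$

Average (7) over $y_{0:t-1}\sim q(\cdot\mid y_t)$. The probability measures $\pi_{t,c}R^t_\tau$ depend only on $y_t$. For each fixed $x$, the average of $\ell_t(x)$ is a survival probability and so is at most $1$. Thus the sum in (7) has mean at most $M$.

With (6), this gives $\chi_{t+1}\le2M+\chi_t/e$. Since $\chi_0=1$, $\chi_1\le2$ and $2+4/e<4$, induction gives $\chi_t\le4M$. ∎

**Proof of Lemma A.4.** The particles at times $t,\dots,T$ depend only on $y_{t:T}$ and on independent randomness. Given these particles and $y_{t:T}$, the next motif $y_{t-1}$ has law $q(\cdot\mid y_t)$. So $W_T,W_{T-1},\dots,W_0$ is a nonnegative martingale of mean one. The maximal inequality gives $\Pr(\Omega^c)\le1/B$.

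For the remaining claims we use the standard martingale decomposition (Del Moral, 2004) in a different filtration. Let $\mathcal F_t$ be generated by all of $\mathbf y$ and by the particle system at times $t,\dots,T$, and let $\mathcal F_{T+1}=\sigma(\mathbf y)$. Then $W_t$ is $\mathcal F_{t+1}$-measurable.

Given normalized weights $\bar w_i$, the offspring counts $n_i$ satisfy
$$\mathbb En_i=K\bar w_i,\qquad \mathrm{Var}\Big(\sum_in_iu_i\Big)\le\sum_iK\bar w_iu_i^2\quad\text{for all real }u_i .$$
This is immediate for multinomial resampling. For residual resampling, the random part is multinomial with mean counts $K\bar w_i-\lfloor K\bar w_i\rfloor\le K\bar w_i$, so the same bound holds.

Offspring are propagated independently. For $t<T$, unbiasedness and the law of total variance therefore give
$$\mathbb E[\gamma_t(\varphi)\mid\mathcal F_{t+1}]=\gamma_{t+1}\Big(\frac{\int\varphi\,\mathsf P(z_t\mid z_{t+1})\,dx_t}{q(y_t\mid y_{t+1})}\Big),\tag{8}$$
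$$\mathrm{Var}[\gamma_t(\varphi)\mid\mathcal F_{t+1}]\le\frac{W_t}K\,\mathbb E[\gamma_t(\varphi^2)\mid\mathcal F_{t+1}].\tag{9}$$
At $t=T$ the particles are independent, so (9) still holds and the conditional mean is $\int\varphi\,\mathsf P(z_T)\,dx_T/q(y_T)$. Iterating (8) and averaging over $\mathbf y$ gives $\mathbb E\gamma_t(\varphi)=\mathsf P_t(\varphi)$.

Let $f_t^g=\int g\nu\,dx_{0:t-1}/\mathsf P_t$, so that $0\le f^g_t\le f_t$. By (8), $Z_t=\gamma_t(f_t^g)$ is a martingale as $t$ decreases. It starts from $Z_{T+1}=\nu[g]$ and ends at $Z_0=\gamma_0(gf_0)$. By (9), the martingale transform
$$\sum_{t=0}^T\mathbf 1\{W_t\le B\}(Z_t-Z_{t+1})$$
has second moment at most $(B/K)\sum_t\mathsf P_t(f_t^2)=BV/K$. On $\Omega$ it equals $Z_0-Z_{T+1}$. Cauchy–Schwarz finishes the proof. ∎

**Proof of Lemma A.2.** By (2), $(z_t,y_{t-1})$ has the same law under $\mathsf Q$ as under $q$, so we work under $q$. Put $k=(32hD)^{-1/2}$. Since $(\log2)/\sqrt{32}>1/9$, it suffices to prove $q(G_t>2)\le2\cdot2^{-k}$. This is trivial for $k<1$, so assume $k\ge1$.

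Draw $U'\sim q(U\in\cdot\mid y_t)$, conditionally independently of $(U,x_t)$ given $y_t$. Given $U$, the motif and scaffold paths are independent. Thus
$$q(y_{t-1}\mid z_t)=\mathbb E[q(y_{t-1}\mid U,y_t)\mid z_t],\qquad q(y_{t-1}\mid y_t)=\mathbb E[q(y_{t-1}\mid U',y_t)\mid z_t].$$
Joint convexity of $(a,b)\mapsto a^{k+1}b^{-k}$ yields
$$\mathbb EG_t^k\le\mathbb E\int q(y_{t-1}\mid U,y_t)^{k+1}\,q(y_{t-1}\mid U',y_t)^{-k}\,dy_{t-1}.$$

Both densities on the right are Gaussian with covariance $(\beta v_{t-1}/v_t)I$. Their means differ by $(\beta a_{t-1}/v_t)(U_y-U'_y)$, where the subscript selects the motif coordinates. Write
$$y_t=a_tU_y+\sqrt{v_t}\,\xi=a_tU'_y+\sqrt{v_t}\,\xi'.$$
Each of $\xi$ and $\xi'$ is marginally standard Gaussian. The integral equals
$$\exp\Big(\frac{k(k+1)}2\,\theta\,|\xi-\xi'|^2\Big),\qquad \theta=\frac{\beta}{\alpha v_{t-1}}\le\frac{2h}{\sigma^2}.$$
We have $k(k+1)/2\le k^2$ and $k^2\theta\le1/(16d)$. Using $|\xi-\xi'|^2\le2|\xi|^2+2|\xi'|^2$ and Cauchy–Schwarz,
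$$\mathbb EG_t^k\le\mathbb E\,e^{|\xi|^2/(4d)}\le\big(1-\tfrac1{2d}\big)^{-d/2}<2.$$
Markov's inequality completes the proof. ∎

**Proof of Lemma A.1.** By data processing and the chain rule, it suffices to sum the divergences of the initializations, the reverse steps and the moves. By (2), each step is averaged over a true marginal $q_t$.

*Initialization and reverse steps.* Bounds of this type are known (Conforti et al., 2025; Reeves & Pfister, 2025). We give the calculation for our kernel.

Let $H_t$ and $I_t$ be the entropy and Fisher information of $q_t$ relative to $\mathcal N(0,I)$. The forward process samples the Ornstein–Uhlenbeck flow $dZ=-\frac12Z\,du+dB$ at spacing $h$. Along this flow $H'=-I/2$, the function $I$ is nonincreasing, and $H\le I/2$ (Bakry et al., 2014).

Put $F_t=\mathbb E|\nabla\log q_t|^2$ and $m_t=\mathbb E|z_t|^2$. Integration by parts gives $I_t=F_t-2d+m_t$. Since $F_0\le d/\sigma^2$, we get $I_0\le D$. The initialization therefore contributes $H_T\le e^{-hT}D/2$.

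By Tweedie's formula, the true reverse kernel has mean $(z_t+\beta\nabla\log q_t(z_t))/\sqrt\alpha$, and the mean squared deviation from this mean is $\beta(d-\beta F_t)/\alpha$. If $S_t$ is the differential entropy of $q_t$, the kernel's average entropy is $S_{t-1}-S_t+\frac d2\log(2\pi e\beta)$. Hence reverse step $t$ contributes
$$S_t-S_{t-1}+\frac\beta{2\alpha}(d-F_t+\varepsilon_t^2)=H_{t-1}-H_t-\frac\beta{2\alpha}I_t+\frac\beta{2\alpha}\varepsilon_t^2 ,$$
where we used $m_{t-1}-m_t=\beta(m_t-d)/\alpha$.

Since $h\le\beta/\alpha\le2h$ and $H_{t-1}-H_t\le hI_{t-1}/2$, this is at most $\frac h2(I_{t-1}-I_t)+h\varepsilon_t^2$. The reverse steps together contribute at most $hD/2+hT\varepsilon_{\rm sc}^2$.

*Moves.* Let $b=\nabla\log\pi_t$, and let $X$ be the ideal move, which is stationary given $y_t$. We use Girsanov's inequality, which by localization requires only that its right side be finite (see Chen et al., 2023). It bounds the divergence of $X$ from the Euler scheme by
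$$\frac14\int_0^\tau\mathbb E\big|b(X_u)-s_t^x(X_{\eta\lfloor u/\eta\rfloor},y_t)\big|^2du\le\frac\tau2\varepsilon_t^2+\tau\eta\,\mathbb E\|\nabla b\|_F^2 .$$
The inequality uses stationarity and (1), applied to each coordinate of $b$.

With $z_t=a_tU+\sqrt{v_t}\,\xi$, we have $\nabla^2\log q_t=(\mathrm{Cov}(\xi\mid z_t)-I)/v_t$. Therefore
$$\mathbb E\|\nabla b\|_F^2\le(\mathbb E|\xi|^4+d)/\sigma^4\le4D^2 .$$

Summing all contributions gives
$$\mathrm{KL}(\mathsf Q\|\mathsf P)\le\tfrac12(h+e^{-hT})D+T(h+\tau/2)\varepsilon_{\rm sc}^2+4T\tau\eta D^2\le2\Delta^2 .$$
Pinsker's inequality gives $\delta\le\Delta$. ∎

## B Proofs of the corollaries

**Proof of Corollary 3.3.** Let every $c_t$ be the mixture label of $U$. Log-concavity is preserved by linear maps, convolution and restriction to a slice. So each $\pi_{t,c}$ is log-concave.

Every log-concave law $\mu$ has Poincaré constant at most $C\mu(|x|^2)$, for a universal $C\ge1$ (Bobkov, 1999). Since $\mathbb E|x_t|^2\le D$, Markov's inequality gives Condition $(M,\Lambda,CDT/\Lambda)$ for every $\Lambda>0$. In the Gaussian case, $\pi_{t,c}$ is Gaussian with covariance at most $(\kappa+1)I$, so Condition $(M,\kappa+1,0)$ holds.

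Let $L=\log(D/\varepsilon)$ and choose
$$h=\frac{c_0\varepsilon^2}{DL^2},\quad T=\Big\lceil\frac{\log(1/h)}h\Big\rceil,\quad K=\Big\lceil\frac{MT}{c_0\varepsilon^3}\Big\rceil,\quad N=\Big\lceil\frac{T\Lambda^2D^2}{c_0\varepsilon^2}\Big\rceil,\quad\eta=\frac\Lambda N .$$
Take $\Lambda=CDT/(c_0\varepsilon)$ in general, and $\Lambda=\kappa+1$ in the Gaussian case.

Then $\tau=\Lambda$, $\Delta^2\le6c_0\varepsilon^2$, $\rho\le c_0\varepsilon$ and $MT/K\le c_0\varepsilon^3$. The last term in Theorem 3.2 is at most $8Te^{-L/(9\sqrt{c_0})}$, and $T\le c_0^{-2}e^{O(L)}$. For a small enough universal $c_0$, the four terms sum to at most $\varepsilon$. Evaluating $KT(N+1)$ gives the stated cost. ∎

**Proof of Corollary 3.4.** Put $\bar A=(\sigma/\sigma_Y)A$, so that $\|\bar A\|\le1$, and define
$$J=\begin{pmatrix}(I-\bar A^\top\bar A)^{1/2}\\ \bar A\end{pmatrix}.$$
Then $J^\top J=I$. So $JU$ is a mixture of $M$ log-concave laws with the same second moment as $U$. The last $m$ coordinates of $z_0=JU+\sigma\xi$ have the same joint law with $U$ as $(\sigma/\sigma_Y)Y$. We use them as the motif.

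At each noise level, $J^\top z_t$ is distributed as the noised version of $U$, and $(I-JJ^\top)z_t$ is independent Gaussian noise. Hence
$$z\mapsto J\,s_t(J^\top z)-(I-JJ^\top)z/v_t$$
estimates the embedded score with the same $L^2$ error as $s_t$.

Apply Corollary 3.3 and return $\hat U=J^\top(\hat x,y_0)$. We can couple $(\hat x,y_0)$ with an exact sample $z_0$ having the same motif, so that they agree with probability at least $1-\varepsilon$. Draw $U'$ from the conditional law of $U$ given $z_0$. Then $U'$ is an exact posterior sample given $Y$, and $J^\top z_0-U'\sim\mathcal N(0,\sigma^2I_d)$. Concentration of the Gaussian norm gives the claim. ∎

## C Proofs of the lower bounds

**Proof of Proposition 3.1.** The data have the form of Section 2.1 with $\sigma^2=1/2$ and $D=O(n)$. Without moves, $\mathsf Q=q$ and $\mathsf P=p$, and Lemma A.1 gives $\delta\to0$. We also write $q^{\rm ind}$ and $q^{\rm cor}$ for the path laws of the two components. Under both, the motif is the same stationary Gaussian chain.

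*The normalizer $W_0$ stays bounded below.* Apply Lemma A.4 to $\nu=\frac12q^{\rm ind}\mathbf 1_{\mathcal H}$, with $\mathcal H$ as in (4). Motif and scaffold are independent under $q^{\rm ind}$, and $\frac12q^{\rm ind}\le q$. So $f_t\le2$ and $V\le4(T+1)$.

The variable $\nu[1]$ is at most $1/2$, and by (4) its mean is at least $1/2-2\delta$. Taking $B=\sqrt{K/T}$ shows that $\gamma_0(f_0)\to1/2$ in probability. Since $W_0\ge\gamma_0(f_0)/2$, we have $W_0\ge1/5$ with probability tending to one.

*No particle follows a typical correlated path.* Let $t=\lceil1/h\rceil$ and $\zeta=y_0-a_ty_t$. Define the sets of paths
$$E=\{\langle x_t,\zeta\rangle\ge n/6,\ |x_t|^2\le2n\},\qquad F=\{\langle x_0,y_0\rangle\ge n/4\}.$$
Under $q^{\rm cor}$, the mean of $\langle x_t,\zeta\rangle/n$ is $a_t(1-a_t^2)/2$. This tends to $e^{-1/2}(1-e^{-1})/2>1/6$. By Chebyshev's inequality, $q^{\rm cor}(E\cap F)\to1$ and $q^{\rm ind}(F)\to0$. Hence $q(F)\to1/2$ and $p(F\setminus E)\to0$.

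In the algorithm, $\zeta\sim\mathcal N(0,(1-a_t^2)I)$ is independent of $y_{t:T}$, and so of the particles at time $t$. A Gaussian tail bound shows that each of these particles satisfies the conditions defining $E$ with probability at most $e^{-n/144}$. Since $K\le e^{n/150}$, with probability tending to one no final ancestral path lies in $E$.

On this event, the fraction of outputs in $F$ is $\gamma_0(\mathbf 1_{F\setminus E})/W_0$. The numerator has mean $p(F\setminus E)\to0$. So $(\hat x,y_0)$ lies in $F$ with probability tending to $0$, whereas $q(F)\to1/2$. ∎

**Proof of Proposition 3.5.** Let $M=2^{n+1}$, $\sigma=1/n$ and $R=n^C$, for a large constant $C$. For a permutation $\varpi$ of $\{\pm1\}^n$, put $b_c=(1,\varpi(c))\in\mathbb R^{n+1}$. Let
$$U=(Rc,\ \pm b_c),$$
where $c\in\{\pm1\}^n$ and the sign are uniform and independent. The first block is the scaffold and the second is the motif. Then $D\le\mathrm{poly}(n)R^2$. Throughout, $\mathrm{poly}(n)$ denotes a polynomial that does not depend on $C$.

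Fix a noise level and write $a=a_t$ and $v=v_t$. The score given $c$ is
$$\psi_c(x,y)=\frac1v\Big(aRc-x,\ \ a\,b_c\tanh\big(a\langle b_c,y\rangle/v\big)-y\Big),$$
and $\nabla\log q_t=\mathbb E[\psi_c\mid z_t]$.

*Low noise: $a\ge R^{-3/4}$.* Set $s_t(z)=\psi_{\mathrm{sign}(x)}(z)$. We have $\mathrm{sign}(x_t)\ne c$ with probability at most $ne^{-\sqrt R/2}$. By Jensen's inequality,
$$\varepsilon_t^2\le\mathbb E|s_t-\psi_c|^2\le\mathrm{poly}(n)R^2e^{-\sqrt R/2}.$$

*High noise: $a<R^{-3/4}$.* Set $s_t(z)=(\nabla\log q_t(x),\,-y/v)$, where $q_t(x)$ is the scaffold marginal. This does not depend on $\varpi$. Since $|\tanh u|\le|u|$, the mean squared error in the motif block is at most $\mathrm{poly}(n)a^4$. By Pinsker's inequality, the error in the scaffold block satisfies
$$\frac{a^2R^2}{v^2}\,\mathbb E\big|\mathbb E[c\mid z_t]-\mathbb E[c\mid x_t]\big|^2\le\frac{2na^2R^2}{v^2}\,I(c;y_t\mid x_t),$$
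where $I(\cdot\,;\cdot)$ is mutual information. The two blocks are independent given $c$. Bounding KL by $\log(1+\chi^2)$ against $\mathcal N(0,vI)$ therefore gives
$$I(c;y_t\mid x_t)\le I(c;y_t)\le\log\cosh\big(a^2(n+1)/v\big)\le\mathrm{poly}(n)a^4 .$$

In both regimes $\varepsilon_t^2\le\mathrm{poly}(n)R^{-5/2}$. For large $C$ and $n$, this is at most $D^{-9/8}$.

*Counting queries.* Let $\hat b(y)$ be the signs of the last $n$ motif coordinates, multiplied by the sign of the first. Under $q_0$, we have $\varpi(\mathrm{sign}(x_0))=\hat b(y_0)$ with probability $1-o(1)$. A sampler with error at most $1/4$ therefore finds $\varpi^{-1}(\hat b(y_0))$ with probability at least $3/4-o(1)$.

Now choose $\varpi$ uniformly at random. The motif's law does not depend on $\varpi$, and each score query can be answered with at most one evaluation of $\varpi$. With $k$ evaluations of a uniformly random permutation, a prescribed preimage is found with probability at most $(k+1)/2^n$. Hence $k\ge(3/4-o(1))2^n-1\ge M/4$ for large $n$. ∎
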